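\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Towards Gauge-Free Discharge Estimation:\\ Using the Confluences to Calibrate the Basin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common mechanism regression (CMR) estimates river discharge from satellite images by sharing a spectral filter across sites, but it still needs gauge data wherever it is to predict. We show that on a river network, conservation of mass can replace these labels. We add an unknown increasing rating curve to each of the $I$ sites and give a polynomial-time algorithm that sees only $T$ unlabeled images per site. Under the Gaussian design of CMR, it recovers the common mechanism, all local regressors and the shapes of all rating curves with uniform error $O(\eta+\log(IT)/T)$ on any fixed central range of flows. Here $\eta$ is the error in the water balance. For an exact balance and polynomially many sites, the rate for the curves is optimal even among estimators that are given the discharge at every site on every day. Two gauge readings at one site then yield the discharge throughout the basin, relative to each site's median, with an error that grows linearly in the number of intervening confluences. The main tool is a rigidity theorem. In any fixed dimension, the coordinate rankings of $n$ random points that obey one conservation law determine the points to accuracy $O(\log n/n)$, up to scale and translation.
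\end{abstract}

\section{Introduction}

Flood warnings depend on knowing how much water rivers carry, and many of the rivers that threaten people are not gauged. Satellites observe these rivers regularly. An image, however, records reflectance, and converting it to discharge has to be learned from measurements on the ground.

Gigi et al.\ \cite{gigi} set the goal of learning from a few such measurements a model that works at all river locations. Their common mechanism regression (CMR) combines the $B$ spectral bands of an image through weights shared by all sites, and then combines its $P$ pixels through weights local to the site. The model belongs to the structural learning framework of \cite{ando}, and the estimation of shared components is by now well understood \cite{gigi2,tjj,niu,cai}. Yet sharing does not reach the stated goal. In all of these works the local component is fitted to local labels. Even with the mechanism known exactly, a site needs $P$ labels of its own, and nothing is learned about an ungauged site.

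River sites are related in a second way, which a generic multitask model ignores: where two rivers meet, their discharges add. Hydrologists use conservation of mass to fit parametric flow laws to satellite data \cite{gleason}, although the errors of the resulting products are expected to be dominated by bias \cite{durand}. Linear constraints are also used to calibrate the gains of linear sensors \cite{balzano}. A river is a nonlinear sensor, since the \emph{rating curve} that relates its appearance to its discharge depends on an unknown channel. Our goal is to determine how much conservation reveals when these curves are nonparametric and the CMR parameters are unknown as well.

With unlimited data, an additive relation identifies monotone distortions up to affine maps. This is the idea behind conjoint measurement \cite{luce}, and it underlies methods such as nonmetric factor analysis \cite{kruskal} and additive principal components \cite{donnell}. Much less is known with finite data. The closest result we know is that of Lyu and Fu \cite{lyu} on post-nonlinear mixtures, where the linear relations are also unknown. Assuming four bounded derivatives, they bound the mean squared second derivative of the remaining distortion by $O(n^{-1/4})$ plus an approximation error, at a global minimizer of a non-convex objective. Guarantees for the related problem of ordinal embedding are expressed through the largest hole in the sample \cite{arias,ellenberg}. For two tributaries this hole has size about $n^{-1/2}$.

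Our main contribution is that an exact water balance calibrates the shapes of the rating curves as accurately as gauges do. A linear program followed by a running median attains uniform error $O(\log n/n)$, far below the size of the holes. It uses only the order of the days at each site and needs no higher derivatives. The calibrated neighbors of a site can then supply its missing labels. Alternating these two steps from a label-free spectral initialization learns the whole model. With enough sites, $P$ unlabeled images per site suffice, up to logarithmic factors.

\section{Common Mechanism Regression on a River Network}

The $I\ge3$ sites are the vertices of a rooted tree with graph distance $d$. Each site $l$ is either a headwater or has two tributary sites $i,j$, in which case $(i,j,l)$ is a \emph{confluence}. On days $t=1,\dots,T$ we observe an image $X_{it}\in\R^{B\times P}$ of every site. The discharge, which we do not observe, is
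\begin{equation}\label{model}
y_{it}=f_i(s_{it}),\qquad s_{it}=w^TX_{it}v_i,\qquad \|w\|=\|v_i\|=1,
\end{equation}
where $f_i$ is an unknown continuous, strictly increasing rating curve. We call $s_{it}$ the index. The model of \cite{gigi} has linear $f_i$. Define the \emph{spread} and the \emph{shape} of a curve by
\[
\Delta_i=f_i(1)-f_i(-1),\qquad \phi_i=(f_i-f_i(0))/\Delta_i .
\]
At every confluence, water is conserved up to a tolerance:
\begin{equation}\label{balance}
|y_{lt}-y_{it}-y_{jt}|\le\eta\,\Delta_l .
\end{equation}
The discrepancy may depend on the flows in any way. It accounts for lateral inflow, travel time and error in \eqref{model}.

Three operations leave the images unchanged and preserve \eqref{balance}. We may multiply all curves by one positive number. We may add a constant to a headwater and to everything downstream of it. We may also pass to the \emph{mirror model}, which replaces every $v_i$ by $-v_i$ and every $f_i(s)$ by $-f_i(-s)$. We therefore aim to recover the matrices $\Theta_i=wv_i^T$, the shapes $\phi_i$ and the ratios $\Delta_i/\Delta_j$, up to mirroring.

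The algorithm is given $\eta$, a range $R\ge3$, a regularity bound $\kappa$ defined below, and a failure probability $\delta$. It uses two large constants $C_0,C_1$. Let $\Phi$ be the standard normal distribution function, and put
\[
L=\lceil2\log(IT/\delta)\rceil,\qquad n=\Big\lfloor\frac{T}{6L+6}\Big\rfloor,\qquad
\zeta_0=C_0^{-1/4},\qquad \zeta_{m+1}=\frac{\eta+\zeta_m+L/n}{2L}.
\]
A \emph{batch} is a set of $n$ days not used before.

\paragraph{Rank calibration.}
The basic step takes readings $r_1,\dots,r_{2n}\in\R^k$ of $k$ quantities that sum to zero, and a tolerance $\sigma$. Let $K=\lceil C_1(n\sigma+L)\rceil$ and $\hat n_j(r)=\#\{t\le n:r_{tj}\le r\}$. By linear programming, find nondecreasing $G_1,\dots,G_k:\{0,\dots,n\}\to\R$ with $G_1(\lceil2n/3\rceil)-G_1(\lceil n/3\rceil)=1$ such that
\begin{equation}\label{lp}
\sum_jG_j(\hat n_j(r_{tj})-K)\ \le\ 0\ \le\ \sum_jG_j(\hat n_j(r_{tj})+K)
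\end{equation}
for every $t\le n$ whose ranks $\hat n_j(r_{tj})$ all lie in $(K,n-K]$. Give each day $t>n$ the pseudo-labels
\[
q_{tj}=-\sum_{l\ne j}G_l(\hat n_l(r_{tl})).
\]
The output $\hat g_j(r)$ is the median of $q_{tj}$ over the $10K$ days $t>n$ with the smallest readings $r_{tj}>r$. It is zero if there are not that many such days.

To apply this at a confluence $(i,j,l)$, compute $\hat s_{it}=\hat w^TX_{it}\hat v_i$ from the current estimates and use the readings $(\Phi(\hat s_{it}),\Phi(\hat s_{jt}),\Phi(-\hat s_{lt}))$. The calibrated curves of that confluence are
\[
\hat f_i(s)=\hat g_1(\Phi(s)),\qquad \hat f_j(s)=\hat g_2(\Phi(s)),\qquad \hat f_l(s)=-\hat g_3(\Phi(-s)).
\]

\paragraph{Spectral initialization.}
The tree has maximum degree at most three, so it has a matching $M$ with at least $(I-1)/3$ edges. With two batches $A,A'$, let $\hat w$ be the leading left singular vector of
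\[
Q=\frac1{|M|n^2}\sum_{(i,l)\in M}\ \sum_{t\in A,\,t'\in A'}\ip{X_{lt}}{X_{lt'}}\,X_{it}X_{it'}^T .
\]
This is the matrix of \cite{gigi}, split into two replicas as in \cite{niu}, with the product of two labels replaced by the inner product of two downstream images. With a third batch, compute for every edge $(i,l)$ of the tree the leading singular pair of
\begin{equation}\label{cross}
\frac1n\sum_t(X_{it}^T\hat w)(X_{lt}^T\hat w)^T .
\end{equation}
Traverse the tree and sign each pair to have positive inner product with the estimate already chosen at its visited endpoint. This gives all the $\hat v_i$.

\paragraph{Refinement.}
Color the sites with three colors so that each confluence has one site of each color, and let $S$ be a largest color class. Assign to each site one confluence containing it, and call the other two sites its partners. In round $m=0,\dots,L-1$, run rank calibration at every confluence on two batches, with $\sigma=2\kappa\eta+4\zeta_m$.

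On a third batch, predict each site $i$ from its partners. If $i$ is a tributary of its confluence, set $p_{it}=\hat f_l(\hat s_{lt})-\hat f_j(\hat s_{jt})$. If it is the downstream site, let $p_{it}$ be the sum of the two calibrated tributary values. Let $A_i$ be the days on which both partners have estimated indices in $[-R,R]$ and $\hat f_i(-R)\le p_{it}\le\hat f_i(R)$. For $t\in A_i$, let $\tilde s_{it}$ minimize $|\hat f_i(s)-p_{it}|$ over $|s|\le R+1$. Form
\[
Z_i=\hat w\hat v_i^T+\frac1{|A_i|}\sum_{t\in A_i}(\tilde s_{it}-\hat s_{it})X_{it},
\]
and simultaneously replace $\hat v_i$ and $\hat w$ by the unit vectors along $Z_i^T\hat w$ and $\sum_{i\in S}Z_i\hat v_i$.

At least $T/2$ days remain after the last round. Run rank calibration on two equal halves of them with $\sigma=2\kappa\eta+4\zeta_L$. Output the shapes $\hat\phi_i$ of the calibrated curves. Estimate the ratio of spreads along an edge by the ratio of the calibrated spreads at its confluence, and multiply along paths to get estimates $\hat\rho_{ij}$ of $\Delta_i/\Delta_j$. The procedure consists of singular vector computations and $O(IL)$ linear programs with $O(T)$ variables and constraints.

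\paragraph{Assumptions.}
Let $k\ge3$ and $\Pi=\{u\in\R^k:\sum_ju_j=0\}$, with the maximum norm. Let $\mu$ be a law on $\Pi$ with marginal distribution functions $\Psi_j$. For $\kappa\ge1$ and $0<\tau\le1/4$, call $\mu$ \emph{$(\kappa,\tau)$-regular} if its marginals have densities at most $\kappa$ and there is a compact connected $\Omega\subset\Pi$ of diameter at most $\kappa$ such that
\begin{enumerate}
\item[(i)] on the $1/\kappa$-neighborhood of $\Omega$, the law $\mu$ has a density between $1/\kappa$ and $\kappa$;
\item[(ii)] for each $j$, $\Pr(u\in\Omega\mid u_j)\ge0.9$ almost surely on $\{\tau/2\le\Psi_j(u_j)\le1-\tau/2\}$.
\end{enumerate}
The set $\Omega$ is not known to the algorithm, and the density need not be continuous. We assume the following.
\begin{enumerate}
\item[(A1)] The days are i.i.d., and $X_{it}=s_{it}\Theta_i+N_{it}$ with $s_{it}\sim N(0,1)$. The backgrounds $N_{it}$ are standard Gaussian on the orthogonal complement of $\Theta_i$, independent of each other and of all indices.
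\item[(A2)] On $[-R-1,R+1]$, the difference quotients of each $\phi_i$ lie in $[1/\kappa,\kappa]$.
\item[(A3)] At each confluence \eqref{balance} holds, $\E s_{it}s_{lt}$ and $\E s_{jt}s_{lt}$ are at least $1/\kappa$, and the law of $(y_{it},y_{jt},-y_{it}-y_{jt})/\Delta_l$ is $(\kappa,\Phi(-R-2))$-regular.
\end{enumerate}
By (A1), each image has i.i.d.\ standard normal entries, as in \cite{gigi}. The images of a single site thus carry no information at all. The flows need not be Gaussian, and the tributaries may be dependent. For example, a nondegenerate log-normal pair of tributaries gives a regular law for some $\kappa$. For jointly Gaussian flows with exact balance, $\kappa$ can be taken independent of $I$ if merging tributaries have comparable variances and correlation in $[0,0.99]$.

\begin{theorem}\label{main}
Under (A1)--(A3), there are constants $c,C,C_0,C_1$, depending only on $\kappa$ and $R$, with the following property. Suppose that
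\[
\eta\le c,\qquad T\ge C_0L^5P\,\big(1+B/\sqrt I\big),
\]
and put $h_*=\eta+L/T$. With probability at least $1-\delta$, for either the true model or its mirror, all sites $i,j$ satisfy
\[
\|\hat w\hat v_i^T-\Theta_i\|_F\le\frac{Ch_*}{\sqrt L},\qquad
\sup_{|s|\le R+1}|\hat\phi_i(s)-\phi_i(s)|\le Ch_*,\qquad
\Big|\log\frac{\hat\rho_{ij}}{\Delta_i/\Delta_j}\Big|\le C\,d(i,j)\,h_* .
\]
\end{theorem}

No labels have been used so far. Two labels fix the physical unit and remove the mirror ambiguity.

\begin{corollary}\label{two}
Suppose also that one site $o$ is imaged and gauged on two further days, chosen independently of the backgrounds, whose indices lie in $[-R,R]$ and differ by at least $1$. From the images of a new day one can compute $\hat y_i$ such that, with probability at least $1-2\delta$,
\[
|\hat y_i-(y_i-f_i(0))|\le C\,(1+d(i,o))\,h_*\,\Delta_i
\]
at every site with $|s_i|\le R$ and $(1+d(i,o))h_*\le1$.
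\end{corollary}

Here $f_i(0)$ is the median discharge of the site. It is zero in the model of \cite{gigi}, and in general the images cannot determine it. In a balanced network $d(i,o)=O(\log I)$, so two labels serve the entire basin at a logarithmic cost. Independent sites would need at least $IP$ labels, even with linear curves. We analyze rank calibration in Section~\ref{sec:rank}, prove Theorem~\ref{main} and Corollary~\ref{two} in Section~\ref{sec:learn}, and prove the lower bounds in Section~\ref{sec:lower}.

\section{Calibration from Ranks}\label{sec:rank}

This section involves no images and no Gaussian assumption. Its constants depend only on $k,\kappa,\tau$.

\begin{theorem}\label{rank}
Let $(u_t,r_t)$, $t\le2n$, be i.i.d., where $u_t$ has a $(\kappa,\tau)$-regular law and $|r_{tj}-\Psi_j(u_{tj})|\le\sigma$. Let $L\ge\max(1,\log n)$ and $\sigma+L/n\le c$. With probability at least $1-e^{-L}$, the program \eqref{lp} is feasible and there are $a>0$ and $b\in\Pi$ such that
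\[
|\hat g_j(r)-ax-b_j|\le Ca\,(\sigma+L/n)
\]
for all $j,x,r$ with $\tau\le\Psi_j(x)\le1-\tau$ and $|r-\Psi_j(x)|\le\sigma$.
\end{theorem}

The procedure only compares readings of the same coordinate. With $\sigma=0$, the $k$ rankings of the sample therefore determine every coordinate in its central quantile range to accuracy $O(\log n/n)$, up to a common scale and a translation. The typical distance between neighboring sample points is $n^{-1/(k-1)}$. The theorem also covers a relation $\sum_j\alpha_ju_j=0$ in which only the signs of the nonzero $\alpha_j$ are known, since $|\alpha_j|u_j$ and $u_j$ have the same ranking.

To prove it, we first show that an approximate solution of the additive equation is close to an affine one. We then show that for step functions with $m$ steps, about $m\log m$ random points test the equation as well as the continuum does. Finally, monotone functions are within $O(1/m)$ of such step functions.

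Let $\cH=\Pi\cap[-1,1]^k$, which is a hexagon for $k=3$, and let $\nu$ be its uniform law. For $F=(F_1,\dots,F_k)$ write
\[
\|F\|=\sum_j\int_{-1}^1|F_j|,\qquad \Sigma F(u)=\sum_jF_j(u_j).
\]
For $a\in\R$ and $b\in\Pi$, let $\Lambda_{a,b}$ have components $ax+b_j$. Then $\Sigma\Lambda_{a,b}=0$ on $\Pi$. The first lemma uses compactness of conditional expectations, a device familiar from \cite{breiman}.

\begin{lemma}\label{stable}
For every $F$ with $\|F\|<\infty$ there are $a,b$ with $\|F-\Lambda_{a,b}\|\le C\int|\Sigma F|\,d\nu$.
\end{lemma}

\begin{proof}
Let $\pi_r$ be the density of a sum of $r$ independent uniform variables on $[-1,1]$. Under $\nu$, one coordinate has density $p\propto\pi_{k-1}$ on $[-1,1]$, which is bounded above and away from zero. Two coordinates have density $c_k\pi_{k-2}(x+y)$ on $[-1,1]^2$. Let $\mathcal K$ be the integral operator with the latter kernel. It is compact on $L^1[-1,1]$ by the Kolmogorov--Riesz criterion, because $\pi_{k-2}$ is continuous under translation in $L^1$. Conditioning on $u_j$ gives
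\[
pF_j=p\,\E_\nu[\Sigma F\mid u_j=\cdot\,]-\sum_{l\ne j}\mathcal KF_l ,
\]
and hence
\begin{equation}\label{compact}
\|F\|\le C\int|\Sigma F|\,d\nu+C\sum_l\|\mathcal KF_l\|_1 .
\end{equation}
If $\Sigma F=0$ on $\cH$, apply $(\partial_j-\partial_l)(\partial_j-\partial_i)$ with distinct $j,l,i$, in the sense of distributions. This gives $F_j''=0$ on $(-1,1)$. Substituting back shows that the kernel of $\Sigma$ consists of the $\Lambda_{a,b}$.

If the lemma failed, there would be a bounded sequence $F^{(m)}$ at distance one from this kernel with $\Sigma F^{(m)}\to0$ in $L^1(\nu)$. Along a subsequence all $\mathcal KF^{(m)}_l$ converge, so \eqref{compact} makes that subsequence Cauchy. Its limit lies in the kernel and is at distance one from it, a contradiction.
\end{proof}

Divide $[-1,1]$ into $m$ equal bins, and call $F$ a \emph{step tuple} if its components are constant on them. The next proof follows the method used to embed subspaces of $L^1$ by sampling \cite{talagrand}.

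\begin{lemma}\label{sample}
Let $u_1,\dots,u_n$ be i.i.d.\ from a law $\mu$ with $c\nu\le\mu|_{\cH}\le C\nu$. With probability at least $1-2km\,e^{-c'n/m}$, every step tuple $F$ admits $a,b$ with
\[
\|F-\Lambda_{a,b}\|\le\frac{C'}n\sum_{t:\,u_t\in\cH}|\Sigma F(u_t)|+\frac{C'|a|}m .
\]
\end{lemma}

\begin{proof}
Take suprema over step tuples $H$ with $\|H\|\le1$, let $\varepsilon_t$ be independent random signs, and set
\[
D=\sup_H\Big|\frac1n\sum_{u_t\in\cH}|\Sigma H(u_t)|-\int_{\cH}|\Sigma H|\,d\mu\Big|,\qquad
D'=\sup_H\Big|\frac1n\sum_{u_t\in\cH}\varepsilon_t\Sigma H(u_t)\Big|.
\]
Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{lt} give $\E e^{\lambda D}\le\E e^{4\lambda D'}$ for $\lambda>0$. An extreme point of the unit ball has one nonzero component, equal to $\pm m/2$ on one bin. Thus
\[
D'=\frac m{2n}\max_{j,\ \text{bins }J}\Big|\sum_t\varepsilon_t1\{u_t\in\cH,\ u_{tj}\in J\}\Big| .
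\]
Each indicator has mean at most $C/m$. The moment generating function of each signed sum at $\theta\in(0,1]$ is therefore at most $e^{Cn\theta^2/m}$. With $\lambda=\theta n/(2m)$ we obtain
\[
\Pr(D>c_0)\le2km\exp\big(-(c_0\theta/2-C\theta^2)\,n/m\big).
\]
For any fixed $c_0>0$, a small $\theta$ makes this at most $2km\,e^{-c'n/m}$.

Suppose $D\le c_0$, and take $a,b$ from Lemma~\ref{stable}. Let $\bar\Lambda$ be the step tuple that agrees with $\Lambda_{a,b}$ at the bin midpoints, so that their components differ by at most $|a|/m$. For $H=F-\bar\Lambda$,
\[
\|H\|\le C\int_{\cH}|\Sigma H|\,d\mu+\frac{C|a|}m
\le\frac Cn\sum_{u_t\in\cH}|\Sigma F(u_t)|+Cc_0\|H\|+\frac{C''|a|}m .
\]
Choose $c_0=1/(2C)$ and absorb the middle term.
\end{proof}

From now on, multiply $u$ by $8\kappa$, so that the neighborhood in (i) has radius $8$. This changes only constants. Write $\Omega^\rho$ for the $\rho$-neighborhood of $\Omega$. The projections $\Omega_j$ and $\Omega_j^\rho$ on coordinate $j$ are intervals. By (i), the density of $u_j$ is at least $c$ on $\Omega_j^7$. By this and (ii), $\Omega_j$ contains every $x$ with $\tau/2\le\Psi_j(x)\le1-\tau/2$.

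\begin{proposition}[Rigidity]\label{rigid}
Let $1/n\le h\le c$. With probability at least $1-Cne^{-cnh}$ the following holds. Whenever nondecreasing functions $F_j:\R\to\R$ satisfy
\begin{equation}\label{sandwich}
\sum_jF_j(u_{tj}-h)\le0\le\sum_jF_j(u_{tj}+h)\qquad\text{for all }t\le n\text{ with }u_t\in\Omega^4,
\end{equation}
there are $a\ge0$ and $b\in\Pi$ such that
\[
\sum_j\int_{\Omega_j^{1/2}}|F_j(x)-ax-b_j|\,dx\le Cah .
\]
\end{proposition}

\begin{proof}
We first work around a fixed point of $\Omega$, translated to the origin. Put
\[
\omega=\sum_j\big[F_j(2)-F_j(-2)\big],\qquad \omega_0=\sum_j\big[F_j(\tfrac12)-F_j(-\tfrac12)\big].
\]

\emph{Step 1: $\omega\le16\omega_0$.} Let $\varrho=1/(100k)$ and assume $h\le\varrho$. With probability $1-Ce^{-cn}$, every $z\in3\cH$ is within $\varrho$ of a sample point. By \eqref{sandwich}, for all $z,z'\in3\cH$,
\begin{equation}\label{pair}
\sum_iF_i(z'_i-2\varrho)\le0\le\sum_iF_i(z_i+2\varrho).
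\end{equation}
Fix $j\ne l$ and $x\in[-2,7/4]$. Let $z_j=x-2\varrho$, let one coordinate outside $\{j,l\}$ equal $-z_j$, and let all others vanish. Define $z'\in3\cH$ by
\[
z'_j=z_j+\tfrac14+4\varrho,\qquad z'_l=-\tfrac14-4(k-1)\varrho,\qquad z'_i=z_i+4\varrho\quad(i\ne j,l).
\]
The terms with $i\ne j,l$ cancel in \eqref{pair}, leaving
\[
F_j(x+\tfrac14)-F_j(x)\le F_l(2\varrho)-F_l(z'_l-2\varrho)\le F_l(\tfrac12)-F_l(-\tfrac12).
\]
Sum over the sixteen intervals that partition $[-2,2]$, and then over $j$, taking $l=j+1$ cyclically.

\emph{Step 2: approximation by steps.} Take $m=\lceil1/h\rceil$, and let $\bar F$ be the step tuple that agrees with $F$ at the bin midpoints. Monotonicity gives $\|F-\bar F\|\le Ch\omega$. For $u_t\in\cH$, both $0$ and $\Sigma\bar F(u_t)$ lie between the two sums in \eqref{sandwich}. Hence
\[
|\Sigma\bar F(u_t)|\le\sum_j\big[F_j(u_{tj}+h)-F_j(u_{tj}-h)\big].
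\]
With probability $1-Cme^{-cnh}$, each bin contains at most $Cnh$ of the values $u_{tj}$. The bins enlarged by $h$ cover each point a bounded number of times. Summing over $t$ therefore gives $n^{-1}\sum_{u_t\in\cH}|\Sigma\bar F(u_t)|\le Ch\omega$. By Lemma~\ref{sample} there are $a,b$ with
\begin{equation}\label{local}
\mathcal E:=\|F-\Lambda_{a,b}\|\le Ch(\omega+|a|).
\end{equation}

\emph{Step 3: removing $\omega$.} By monotonicity, $F_j(\frac12)\le2\int_{1/2}^1F_j$ and $F_j(-\frac12)\ge2\int_{-1}^{-1/2}F_j$. Thus
\[
0\le\omega_0\le\tfrac32ka+2\mathcal E .
\]
With Step 1 and \eqref{local}, this gives $\mathcal E\le Ch(|a|+\mathcal E)$. For small $h$ it follows that $\mathcal E\le Ch|a|$, and the last display then forces $a\ge0$.

\emph{Step 4: joining the pieces.} Apply Steps 1--3 around each point of a maximal $\frac12$-separated subset of $\Omega$. There are at most $C$ such points, and the intervals of radius one around their $j$th coordinates cover $\Omega_j^{1/2}$. Since $\Omega$ is connected, so is the graph joining those at distance at most one.

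Express the local affine approximations in the original coordinates. For adjacent points with slopes $a,a'$, their $j$th components differ by at most $Ch(a+a')$ in $L^1$ on a common interval of length at least one. Hence their slopes, and their values on the bounded interval $\Omega_j^1$, differ by at most $Ch(a+a')$. For small $h$, adjacent slopes are within a factor of two. Following paths in the graph shows that any one of the local approximations satisfies the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rank}]
We use the following counting bound. Let $(U_t,\chi_t)$ be $n$ i.i.d.\ pairs with $U_t$ uniform on $[0,1]$ and $\chi_t\in\{0,1\}$. With probability at least $1-e^{-2L}$, every interval $J\subset[0,1]$ satisfies
\begin{equation}\label{count}
\big|\#\{t:U_t\in J,\ \chi_t=1\}-n\Pr(U_1\in J,\ \chi_1=1)\big|\le\frac{n|J|+K}{100}.
\end{equation}
Indeed, Bernstein's inequality on intervals with endpoints in $n^{-1}\mathbb Z$, followed by rounding, gives the error $n|J|/100+CL$. We take $C_1\ge\max(100C,7)$. We apply \eqref{count} to $U_{tj}=\Psi_j(u_{tj})$ in each half of the sample, at first with $\chi_t=1$.

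\emph{The linear program.} Let $n_j(x)=\#\{t\le n:u_{tj}\le x\}$. If $|r-\Psi_j(x)|\le\sigma$, a day counted by only one of $\hat n_j(r)$ and $n_j(x)$ has $|U_{tj}-\Psi_j(x)|\le2\sigma$. By \eqref{count},
\begin{equation}\label{ranks}
|\hat n_j(r)-n_j(x)|\le K .
\end{equation}
So the order statistics of the true coordinates, multiplied by a positive number and extended by $G_j(0)=G_j(1)$, are feasible.

Let $G$ be the computed solution and put $F_j=G_j\circ n_j$. Take $h=C_2K/n$ with $C_2$ large. The lower bound on the marginal densities and \eqref{count} give
\begin{equation}\label{spacing}
n_j(x-h)+3K\le n_j(x)\le n_j(x+h)-3K\qquad(x\in\Omega_j^4).
\end{equation}
By \eqref{ranks} and \eqref{spacing}, each $t\le n$ with $u_t\in\Omega^4$ appears in \eqref{lp}, and its constraint implies \eqref{sandwich}. Proposition~\ref{rigid} supplies $a\ge0$ and $b$, except with probability $e^{-2L}$.

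If $a$ were zero, $F_1$ would be constant on $\Omega_1$. But by \eqref{count} this interval contains the order statistics of ranks $\lceil n/3\rceil$ and $\lceil2n/3\rceil$, at which the values of $F_1$ differ by one. Thus $a>0$.

\emph{The pseudo-labels.} Condition on the first half of the sample and define
\[
e_l(x)=|F_l(x-h)-ax-b_l|+|F_l(x+h)-ax-b_l|,\qquad\text{so that }\int_{\Omega_l}e_l\le Cah .
\]
If $t>n$ and $u_t\in\Omega$, then \eqref{ranks} and \eqref{spacing} place $G_l(\hat n_l(r_{tl}))$ between $F_l(u_{tl}-h)$ and $F_l(u_{tl}+h)$. Since $u_t$ and $b$ both sum to zero,
\[
|q_{tj}-au_{tj}-b_j|\le\sum_{l\ne j}e_l(u_{tl}).
\]
Call day $t$ \emph{bad} for $j$ if $u_t\notin\Omega$ or this last sum exceeds $C_3ah$. Given $u_{tj}=x\in\Omega_j$, the law of $u_{tl}$ restricted to $\{u_t\in\Omega\}$ has density at most $C$, by (i). Markov's inequality and (ii) show that, for large $C_3$, a day is bad with conditional probability at most $0.15$ given $U_{tj}$, on the event $U_{tj}\in[\tau/2,1-\tau/2]$. Apply \eqref{count} once more, with $\chi_t$ indicating a bad day.

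\emph{The median.} Fix $j,x,r$ as in the theorem and let $U=\Psi_j(x)$. At least $10K$ days $t>n$ have $U_{tj}\in(U+2\sigma,\,U+2\sigma+11K/n]$, and their readings exceed $r$. Consequently all days used for $\hat g_j(r)$ have
\[
U_{tj}\in J:=[U-2\sigma,\ U+4\sigma+11K/n]\subset[\tau/2,1-\tau/2].
\]
As $|J|\le12K/n$, they satisfy $|u_{tj}-x|\le Ch$, and by \eqref{count} fewer than $2K$ of them are bad. More than half of the $10K$ pseudo-labels are therefore within $Cah$ of $ax+b_j$, and so is their median.

Finally, $h\le C(\sigma+L/n)$. The total failure probability is $Ce^{-2L}\le e^{-L}$, because $e^L\ge n\ge1/c$.
\end{proof}

\section{Learning Without Labels}\label{sec:learn}

We now prove Theorem~\ref{main}. Constants depend on $\kappa$ and $R$ but not on $C_0$, which is chosen last. Put $\beta=(C_0L^3)^{-1/2}$. The assumption on $T$ gives $n\ge cC_0L^4P(1+B/\sqrt I)$, and so
\begin{equation}\label{size}
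\frac{P+L}n+\frac{(B+L)(n+BP^2)}{In^2}\le C\beta^2 .
\end{equation}
We will discard $O(IT)$ events, each of probability at most $Ce^{-L}$. Their total probability is at most $\delta$.

Besides Bernstein's inequality and nets of the sphere, we use three standard facts \cite{vershynin}. First, a standard Gaussian $n\times D$ matrix has norm at most $C\sqrt{n+D}$ with probability $1-2e^{-n}$. Second, if $g,g'$ are independent centered Gaussian vectors with covariance at most the identity, then
\begin{equation}\label{chaos}
|g^THg'|\le C\big(\sqrt x\,\|H\|_F+x\|H\|\big)\quad\text{with probability }1-2e^{-x}.
\end{equation}
Third, if $\|H-\lambda pq^T\|\le\epsilon\lambda$ for unit $p,q$ and $\lambda>0$, the leading singular pair of $H$ is within $C\epsilon$ of $\pm(p,q)$.

\begin{lemma}\label{init}
Outside the discarded events, the initial estimates satisfy $\|\hat w-\iota w\|\le C\beta$ and $\|\hat v_i-\iota'v_i\|\le C\beta$ for all $i$, with two signs $\iota,\iota'$ that do not depend on $i$.
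\end{lemma}

\begin{proof}
Put $D=BP$. For $e=(i,l)\in M$, let $H_e$ have entries $\ip{X_{lt}}{X_{lt'}}$, with $t\in A$ and $t'\in A'$. Then $H_e=YY'^T$ for independent standard Gaussian $n\times D$ matrices. We have $\|Y\|\le C\sqrt{n+D}$, and the restriction of $Y'$ to the row space of $Y$ has norm at most $C\sqrt n$. Since $H_e$ has rank at most $\min(n,D)$,
\[
\|H_e\|^2\le Cn(n+D),\qquad \|H_e\|_F^2\le Cn^2D .
\]
Let $s_e,s'_e\in\R^n$ list the indices of site $i$ in the two batches. We may assume that their squared norms are at most $2n$, and that in each batch the average of $s_{it}s_{lt}$ is at least $1/(2\kappa)$.

Condition on all indices and on the images at the downstream ends of $M$. For a unit $p\in\R^B$, the matrix with rows $p^TX_{it}$, $t\in A$, equals $\ip pw s_ev_i^T+U_e$, where $U_e$ is centered Gaussian with covariance at most the identity. Define $U'_e$ likewise from a unit $q$ and the batch $A'$. These matrices are all independent because $M$ is a matching. Put
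\[
\lambda=\frac1{|M|n^2}\sum_es_e^TH_es'_e .
\]
Then $|M|n^2\,p^T(Q-\lambda ww^T)q$ is the sum of $\sum_e\operatorname{tr}(U_e^TH_eU'_e)$ and two centered Gaussians, each of variance at most $2n\sum_e\|H_e\|^2$. The bilinear term has squared Frobenius norm $P\sum_e\|H_e\|_F^2$ and operator norm $\max_e\|H_e\|$. Apply \eqref{chaos} with $x=C(B+L)$ and take a union bound over nets for $p$ and $q$. By \eqref{size},
\[
\|Q-\lambda ww^T\|\le C\sqrt{\frac{x(n+PD)}{In^2}}+C\,\frac{x(n+D)}{In^2}\le C\beta .
\]

Next, $s_e^TH_es'_e/n^2$ is the inner product of the two batch averages of $s_{it}X_{lt}$. Given the indices alone, each average is a multiple of $\Theta_l$, with coefficient at least $1/(2\kappa)$, plus a centered Gaussian orthogonal to $\Theta_l$ with covariance at most $2/n$ times the identity. These Gaussians are independent. By \eqref{chaos} and \eqref{size},
\[
\lambda\ge\frac1{4\kappa^2}-\frac{C(\sqrt{LID}+L)}{In}\ge\frac1{8\kappa^2}.
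\]
This proves the claim for $\hat w$.

Given $\hat w$, the matrix \eqref{cross} has mean $\E[s_{it}s_{lt}]\ip w{\hat w}^2v_iv_l^T$. Both factors in each summand are standard Gaussian vectors. Bernstein's inequality and nets bound its deviation in operator norm by $C\sqrt{(P+L)/n}\le C\beta$. Its leading pair is thus within $C\beta$ of $\pm(v_i,v_l)$, and the traversal makes the signs agree.
\end{proof}

Negating $w$ and all the $v_i$ together does not change the model, and the mirror model also satisfies (A1)--(A3). We may therefore assume that $\iota=\iota'=1$. We prove by induction that after $m$ rounds
\begin{equation}\label{induct}
\|\hat w-w\|\le\zeta_m/\sqrt L,\qquad \max_i\|\hat v_i-v_i\|\le\zeta_m/\sqrt L .
\end{equation}
Lemma~\ref{init} gives this for $m=0$. Put $h=\eta+\zeta_m+L/n$. By the choice of $c$ and $C_0$, it is smaller than any required constant in all rounds.

\begin{lemma}\label{curves}
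Assume \eqref{induct}. Outside the discarded events, $|\hat s_{it}-s_{it}|\le4\zeta_m$ on all days of the round. Moreover, each confluence $(i,j,l)$ has numbers $a>0$ and $b_l=b_i+b_j$ with
\begin{equation}\label{fit}
|\hat f_z(s)-af_z(s)/\Delta_l-b_z|\le Cah\qquad(z\in\{i,j,l\},\ |s|\le R+1).
\end{equation}
The spreads at a confluence are within constant factors of each other.
\end{lemma}

\begin{proof}
On a new day, $\hat s_{it}-s_{it}$ is centered Gaussian with standard deviation at most $2\zeta_m/\sqrt L$. This gives the first claim. For the analysis, clip these errors at $\pm4\zeta_m$. The days remain i.i.d., and the data change only on a discarded event.

Let $u=(y_i,y_j,-y_i-y_j)/\Delta_l$. Then $\Psi_1(u_1)=\Phi(s_i)$ and $\Psi_2(u_2)=\Phi(s_j)$. By \eqref{balance}, $u'_3=-y_l/\Delta_l$ is within $\eta$ of $u_3$. As $\Psi_3$ is $\kappa$-Lipschitz, the distribution function of $u'_3$ is uniformly within $\kappa\eta$ of $\Psi_3$. In other words,
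\[
|\Psi_3(-f_l(s)/\Delta_l)-\Phi(-s)|\le\kappa\eta\quad\text{for all }s,
\]
and hence $|\Psi_3(u_3)-\Phi(-s_l)|\le2\kappa\eta$. So the readings have tolerance $2\kappa\eta+4\zeta_m$. Theorem~\ref{rank}, with the queries $f_i(s)/\Delta_l$, $f_j(s)/\Delta_l$ and $-f_l(s)/\Delta_l$, gives \eqref{fit}.

Finally, $\Delta_i/\Delta_l$ is the distance between the $\Phi(-1)$ and $\Phi(1)$ quantiles of $u_1$. Regularity places it in $[1/(2\kappa),\kappa]$, and the same holds for $j$.
\end{proof}

The pseudo-labels $\tilde s_{it}$ have errors of order $h$, which may be systematic. They nevertheless improve the estimates, because they are computed without the image they label, as in co-training \cite{blum}. Their bias can then only rescale $\Theta_i$, as in Gaussian regression with an unknown link \cite{brillinger}.

\begin{proof}[Proof of Theorem~\ref{main}]
Assume \eqref{induct}. Consider a site $i$, and let $l$ be the downstream site of its confluence, possibly $i$ itself. On a day when both partners have estimated indices in $[-R,R]$, (A2), \eqref{balance} and \eqref{fit} give
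\[
|p_{it}-af_i(s_{it})/\Delta_l-b_i|\le Cah .
\]
If $t\in A_i$, it follows that $\phi_i(s_{it})\in[\phi_i(-R)-Ch,\ \phi_i(R)+Ch]$, so $|s_{it}|\le R+1$. Thus $s_{it}$ is a candidate in the minimization that defines $\tilde s_{it}$, and the minimum is at most $Cah$. Using \eqref{fit} and (A2) again,
\begin{equation}\label{pseudo}
|\tilde s_{it}-s_{it}|\le Ch\qquad(t\in A_i).
\end{equation}
The same bounds show that $A_i$ contains every day on which the three true indices lie in $[-2,2]$. Such a day has probability at least $1-6\Phi(-2)>0.86$, so we may assume $|A_i|\ge n/2$. These arguments do not involve the backgrounds of site $i$ in this batch.

Write $\hat w\hat v_i^T=\alpha_i\Theta_i+E_i$ with $E_i\perp\Theta_i$. Both $|1-\alpha_i|$ and $\|E_i\|_F$ are at most $2h$. Substituting $\hat s_{it}=\alpha_is_{it}+\ip{E_i}{N_{it}}$ gives the identity $Z_i=\gamma_i\Theta_i+W_i$, where
\begin{align*}
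\gamma_i&=\alpha_i+\frac1{|A_i|}\sum_{t\in A_i}(\tilde s_{it}-\hat s_{it})s_{it}=1+O(h),\\
W_i&=\frac1{|A_i|}\sum_{t\in A_i}\Big[(\tilde s_{it}-\alpha_is_{it})N_{it}+E_i-\ip{E_i}{N_{it}}N_{it}\Big].
\end{align*}
Fix a color class. Condition on the earlier batches, on all indices, and on the backgrounds outside the class. This fixes $A_i$ and $\tilde s_{it}$ for the sites in the class, and leaves their backgrounds independent Gaussians. The bracketed matrices are then independent, and they are centered because $\E\ip{E_i}{N_{it}}N_{it}=E_i$. By \eqref{pseudo}, their inner products with any fixed matrix of unit Frobenius norm have sub-exponential norm at most $Ch$.

Apply Bernstein's inequality and nets in each class. Since $|S|\ge I/3$, we get from \eqref{size}
\[
\|W_i^T\hat w\|\le Ch\sqrt{\frac{P+L}n}\le C\beta h,\qquad
\Big\|\frac1{|S|}\sum_{i\in S}W_i\hat v_i\Big\|\le Ch\sqrt{\frac{B+L}{In}}\le C\beta h .
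\]
The remaining parts of $Z_i^T\hat w$ and $|S|^{-1}\sum_{i\in S}Z_i\hat v_i$ are multiples of $v_i$ and $w$ with coefficients at least $1/2$. The updated unit vectors therefore have error at most $C\beta h$. For large $C_0$ this is at most $h/(2L^{3/2})=\zeta_{m+1}/\sqrt L$, which completes the induction.

Solving the recursion gives $\zeta_L\le(2L)^{-L}+(\eta+L/n)/L\le Ch_*$, and the first bound of the theorem follows. The final calibration uses a constant fraction of all days, so the proof of Lemma~\ref{curves} gives \eqref{fit} with $h=Ch_*$. Each calibrated spread is then $a(\Delta_z/\Delta_l)(1+O(h_*))$. Normalizing the curves gives the second bound. Adding the logarithmic errors of the edge ratios along a path gives the third.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{two}]
Let $y,y'$ be the gauge readings and $\hat s,\hat s'$ the estimated indices on those days. Set
\[
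\hat y_i=\frac{y-y'}{\hat\phi_o(\hat s)-\hat\phi_o(\hat s')}\ \hat\rho_{io}\ \hat\phi_i(\hat s_i).
\]
Suppose Theorem~\ref{main} holds for the true model. Given an index in $[-R,R]$, its estimate has error at most $(R+2\sqrt L)\|\hat w\hat v_i^T-\Theta_i\|_F\le Ch_*$, except with probability $2e^{-2L}$. By (A2), the three factors are then $\Delta_o(1+O(h_*))$, $(\Delta_i/\Delta_o)e^{O(d(i,o)h_*)}$ and $\phi_i(s_i)+O(h_*)$. This proves the claim.

If the theorem holds for the mirror model, the readings are the negatives of that model's discharges. The formula is linear in the readings, so the two changes of sign cancel.
\end{proof}

\section{Comparison with a Fully Gauged Basin}\label{sec:lower}

Neither term of $h_*$ can be removed from the bound on the shapes, and gauges would not improve the order of the second.

\begin{theorem}\label{lower}
For each $R\ge3$ there are $\kappa_0,T_0,c>0$ such that the following holds for every network and all $\kappa\ge\kappa_0$ and $T\ge T_0$. Let $\mathrm{err}=\max_i\sup_{|s|\le R}|\hat\phi_i(s)-\phi_i(s)|$.
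\begin{enumerate}
\item[(a)] For any estimator given all images, all $IT$ discharges, $w$ and all $v_i$, some model satisfying (A1)--(A3) with $\eta=0$ has $\Pr(\mathrm{err}\ge c\log T/T)\ge1/3$.
\item[(b)] For $\eta\le1$ and any estimator given only the images, some model satisfying (A1)--(A3) has $\Pr(\mathrm{err}\ge c\eta)\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the base model, a headwater at depth $d$ has an independent $N(0,2^{-d})$ flow, and the balance is exact. Merging tributaries are then independent with equal variances, and all curves are linear. The assumptions hold with a constant depending only on $R$. Fix a nonzero smooth function $\psi\ge0$ supported in $(0,1)$.

(a) Choose two headwaters that merge, call them $1$ and $2$, and rescale all flows so that these two have unit variance. Divide $[2,3]$ into $m=\lceil T/\log T\rceil$ intervals of length $\ell=1/m$, with left endpoints $x_r$. For $\theta\in\{0,1\}^m$, add to the density of $(y_1,y_2)$ the function
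\[
\partial_1(\partial_1-\partial_2)\Big[c_1\ell^2\sum_r\theta_r\,\psi\Big(\frac{y_1-x_r}\ell\Big)\psi(y_2)\Big].
\]
It is $O(c_1)$ and supported in $[2,3]\times[0,1]$. For small $c_1$, it changes the density by a factor between $1/2$ and $3/2$. It integrates to zero along every line on which $y_2$ is constant, and along every line on which $y_1+y_2$ is constant. So the other confluences and all curves except $f_1$ are unchanged.

The distribution function of $y_1$ becomes
\[
\Psi_\theta(x)=\Phi(x)+c_1\ell\Big(\int\psi\Big)\sum_r\theta_r\,\psi'\Big(\frac{x-x_r}\ell\Big).
\]
Set $f_1=\Psi_\theta^{-1}\circ\Phi$, so that $s_1=f_1^{-1}(y_1)$ is standard normal. Densities and slopes have changed by bounded factors and the correlations in (A3) by $O(c_1)$. Hence the assumptions hold with some $\kappa_0(R)$. The curve $f_1$ is the identity outside $[2,3]$ and maps each interval onto itself. On interval $r$ it depends only on $\theta_r$, and its two possible versions differ by at least $c\ell$ somewhere.

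Give $\theta$ the uniform prior. If no $y_{1t}$ falls in interval $r$, then neither the density at the observed flows nor the observed indices depend on $\theta_r$. Given the data, $\theta_r$ is then a fair coin, and any estimator has $\mathrm{err}\ge c\ell$ with conditional probability at least $1/2$.

For every $\theta$, each interval has probability at most $\ell/10$. It is therefore empty with probability at least $e^{-\ell T/5}\ge T^{-1/5}$, and the expected number of empty intervals tends to infinity. The events of being empty are pairwise negatively correlated. By Chebyshev's inequality, some interval is empty with probability tending to one.

(b) In the base model, add $c_1\eta\Delta_l\psi(s-2)$ to the curve of the outlet $l$, and leave the images as they are. For small $c_1$, both models satisfy the assumptions. They generate the same data, and their shapes differ by at least $c\eta$.
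\end{proof}

\section{Summary and Future Directions}

We have shown that on a river network, the CMR model with nonparametric rating curves can be learned in polynomial time from unlabeled images. For polynomially many sites, the optimal uniform error for the shapes is of order $\eta+\log T/T$. When the balance is exact, gauging every site on every day would improve it by at most a constant factor. Two readings turn the shapes into discharge, measured from each site's median, across the basin.

The results are theoretical, and their constants are not explicit. They assume independent days, independent Gaussian backgrounds and tributaries of comparable size, and they cover a fixed range of flows. Reaching rare floods requires a version of Theorem~\ref{rank} for the tails. We also do not know whether the distance factor in Corollary~\ref{two} or the term $BP/\sqrt I$ in Theorem~\ref{main} is necessary. On the modeling side, random lateral inflow might be averaged out, which would avoid the error of order $\eta$ that an arbitrary imbalance imposes. On the practical side, rank calibration applies directly to any monotone measurement of a river, such as its width or height, and could be tested at confluences that are already gauged.

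\end{document}
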